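# Sharp bounds on infeasible trial points for nonsmooth pseudoconvex multi-objective optimization at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal bundle methods can keep their stability centers feasible, but they may evaluate the functions at infeasible trial points. We determine how far such evaluations can be reduced. The functions are 1-Lipschitz and $f^\circ$-pseudoconvex on $R^n$, and the feasible set lies in the unit ball around a known point with constraint slack $\sigma$. Let $n\ge3$, $\sigma\le1/16$, $\varepsilon\le\min\{\sigma,n^{-60}\}$ and $L=\ln(1/\varepsilon)$. For a convex constraint, an $\varepsilon$-weak Pareto solution costs $\Theta(nL)$ evaluations if $7nL$ of them may be infeasible. It costs $\Theta(nL^2/\sigma)$ if at most $nL/16000$ may be infeasible, the same order as when none may be. For a pseudoconvex constraint, every method with a uniformly bounded expected number of evaluations needs $\Omega(nL)$ infeasible ones. These worst-case bounds hold for randomized methods, with absolute constants. When all functions are convex, deterministic methods without infeasible evaluations need $\Omega(nL^2/(\sigma\ln n))$ evaluations, which is sharp up to the factor $\ln n$.

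**Keywords** Multi-objective optimization · Infeasible method · Pseudoconvexity · Oracle complexity

**Mathematics Subject Classification** 90C29 · 90C60 · 90C26

## 1 Introduction

This paper concerns the number of function evaluations needed for the problem

$$\text{(MOP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t. } c(x)\le0,$$

where $f_1,\dots,f_p,c:R^n\to R$ are Lipschitz functions available only through their values and subgradients.

Bundle methods for (MOP) with $f^\circ$-pseudoconvex data were studied by Mäkelä, Karmitsa and Wilppu [8], whose method starts from a feasible point. Pang, Meng and Yang [11] proposed two methods, IMPB and PIMPB, that accept any starting point, as the method of [12] does for one convex objective. Once a stability center of IMPB is feasible, all later centers are feasible [11, Lemma 3.2]. The candidate points need not be. An infeasible candidate is evaluated and then produces a null step. It is natural to ask whether the feasibility property can be extended to all candidates, or to all but a few.

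Without restrictions on trial points, convex minimization at high accuracy costs $\Theta(n\ln(1/\varepsilon))$ evaluations [6, 9, 10], also for randomized methods [2]. These bounds do not distinguish feasible from infeasible evaluations. Methods that use only feasible evaluations are studied under the name of safe optimization, mainly for smooth problems with noise [14–16]. The authors of [14] note the absence of a lower bound for safe convex optimization with unknown constraints. A condition under which safe online learning is impossible appears in [13]. We know of no published lower bound that relates infeasible evaluations to total evaluations for an exact first-order oracle.

Our aim is to give such a bound, sharp in the dimension, the accuracy and the slack simultaneously. Let $N$ count all evaluations and $K$ the infeasible ones, and put $L=\ln(1/\varepsilon)$. Assume the normalization of Section 2, with $n\ge3$, slack $\sigma\le1/16$ and $\varepsilon\le n^{-60}$. For every method that succeeds with probability at least $1/2$, we construct a problem with pseudoconvex objectives and a convex constraint on which

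$$\mathbb E K+\frac{64\sigma}{L}\,\mathbb E N\ \ge\ \frac{nL}{8000}.\tag{1.1}$$

For $\varepsilon\le\sigma$, two cutting-plane methods attain the two ends of (1.1) up to constants. We also treat pseudoconvex constraints and fully convex problems.

Section 2 fixes the model. Section 3 presents the two methods and proves the lower bounds. Section 4 compares the bounds and applies them to bundle methods, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, and $B(x,r)$ is a closed ball. We write $f^\circ(x;d)$ for the Clarke directional derivative and $\partial f(x)$ for the Clarke subdifferential.

**Definition 2.1** [8] A locally Lipschitz function $f$ is *$f^\circ$-pseudoconvex*, or briefly *pseudoconvex*, if $f^\circ(x;y-x)<0$ whenever $f(y)<f(x)$.

For such a function,

$$f(y)<f(x)\ \Longrightarrow\ \langle g,y-x\rangle<0\quad\text{for all }g\in\partial f(x).\tag{2.1}$$

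If $P$ is convex and $\psi$ is $C^1$ with $\psi'>0$, the chain rule shows that $\psi\circ P$ is pseudoconvex.

**Theorem 2.1** [1, 7] *A pseudoconvex function has convex sublevel sets. The maximum of finitely many pseudoconvex functions is pseudoconvex.*

**Theorem 2.2** [3] *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Assumption 2.1** The functions $f_1,\dots,f_p,c$ are 1-Lipschitz and pseudoconvex. A point $x^0$ and a number $\sigma\in(0,1)$ are known such that
$$c(x^0)\le-\sigma,\qquad C:=\{x\mid c(x)\le0\}\subseteq B(x^0,1).$$

For fixed $n$, $p\ge1$ and $\sigma$, let $\mathcal P_2$ be the class of these problems. Let $\mathcal P_1\subset\mathcal P_2$ contain those with $c$ convex, and $\mathcal P_0\subset\mathcal P_1$ those with all functions convex.

**Definition 2.2** A point $x\in C$ is an *$\varepsilon$-weak Pareto solution* if no $y\in C$ satisfies $f_i(y)<f_i(x)-\varepsilon$ for all $i$.

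**Definition 2.3** A *method* chooses trial points $x^0,x^1,\dots$, using earlier oracle answers and possibly a random seed, and returns one of them. On a given run, $N$ is the number of trial points and $K$ is the number outside $C$. The method is *valid* on a class if, on each problem of the class, it returns an $\varepsilon$-weak Pareto solution with probability at least $1/2$.

Our upper bounds use function values and one subgradient of each function. Our lower bounds hold for every *local* oracle, that is, one which gives the same answer at $x$ for two problems that agree near $x$. They are proved in the following range.

**Assumption 2.2** $n\ge3$, $\sigma\le1/16$ and $0<\varepsilon\le n^{-60}$.

In this range $L=\ln(1/\varepsilon)>60$ and $m:=\lfloor(n-1)/2\rfloor\ge n/4$. The numerical constants below have not been optimized.

## 3 The complexity of feasible and infeasible methods

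We first give the upper bounds. We then prove (1.1), and finally treat convex objectives by a different construction.

### 3.1 Two cutting-plane methods

Variant I below is the classical method of centers of gravity [6, 10]. Variant F approaches each centroid by steps whose feasibility follows from the Lipschitz bound, as in sphere tracing [4] and safe optimization [16].

**The cutting-plane method**

**Step 0** (Initialization) Set $\delta=\varepsilon\sigma/4$, $I=\lceil3n\ln(1/\delta)\rceil$ and $S=B(x^0,1)$. Evaluate at $x^0$.

**Step 1** (Computing the target) Let $z$ be the centroid of $S$.

**Step 2** (Approaching the target) In variant I, set $w=z$ and evaluate there unless this was already done. In variant F, set $w=x^0$. While $w\ne z$ and $c(w)\le-\delta$, move $w$ toward $z$ by the distance $\min\{-c(w),\|z-w\|\}$ and evaluate at the new $w$.

**Step 3** (Cutting) If $w=z$ and $c(z)\le0$, take $g\in\partial f_1(z)$. Otherwise take $g\in\partial c(w)$. Replace $S$ by $\{y\in S\mid\langle g,y-z\rangle\le0\}$.

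**Step 4** (Stopping test) If $g=0$ or $I$ cuts have been made, return a feasible trial point with the least value of $f_1$. Otherwise go to Step 1.

**Theorem 3.1** *Let $0<\varepsilon<1$. Variant I is valid on $\mathcal P_2$, with $K\le N\le I$. Variant F is valid on $\mathcal P_1$, with $K=0$ and $N\le I\lceil\sigma^{-1}\ln(1/\delta)\rceil$.*

*Proof* In variant F, the Lipschitz bound makes each new $w$ feasible. Let $\Delta\le1$ be the distance from $w$ to the boundary of $C$ along the ray from $x^0$ through $z$. Convexity and the Lipschitz bound give $\sigma\Delta\le-c(w)\le\Delta$. A move that does not reach $z$ therefore multiplies $\Delta$ by at most $1-\sigma$. Hence Step 2 makes at most $\lceil\sigma^{-1}\ln(1/\delta)\rceil$ moves. The first centroid is $x^0$, so both evaluation counts follow.

Let $x^*$ minimize $f_1$ on $C$, and put
$$B^*=(1-\varepsilon/2)x^*+(\varepsilon/2)B(x^0,\sigma/2).$$
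This ball has radius $\delta$, lies in $C$, and satisfies $f_1\le f_1(x^*)+\varepsilon$. If $c$ is convex, then $c\le-\delta$ on $B^*$.

Every constraint cut satisfies $\langle g,y-z\rangle<0$ for $y\in B^*$. In variant I this is (2.1). In variant F we have $c(w)>-\delta$, so (2.1) gives $\langle g,y-w\rangle<0$ and $\langle g,w-x^0\rangle>0$. The second inequality implies $\langle g,z-w\rangle\ge0$, which proves the claim.

Thus $g=0$ can occur only for $f_1$, and then $z$ minimizes $f_1$. Otherwise, Theorem 2.2 shows that after $I$ cuts $S$ has smaller volume than $B^*$. Some $y\in B^*$ was therefore removed by an objective cut at a feasible $z$. By (2.1), $f_1(z)\le f_1(y)\le f_1(x^*)+\varepsilon$. The returned point is thus an $\varepsilon$-weak Pareto solution. □

### 3.2 The lower bound for pseudoconvex objectives

Let Assumption 2.2 hold. We hide the solution at the end of a random path in a binary tree, in the spirit of the string-guessing arguments of [2]. At each node, a hidden linear constraint of random slope cuts off the wrong branch. A method can find this constraint by many small steps or by violating it. This one-sided search resembles the search for a posted price in [5]. The geometry ensures that a trial point contributes to the search at only one node of the path.

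Set
$$q=\lfloor L/60\rfloor,\quad Q=mq,\quad \kappa=8\sigma,\quad \Lambda=\varepsilon^{-1/4},\quad \tau=\tfrac12\varepsilon^{1/2},$$
$$M=\lceil L/(8\kappa)\rceil,\qquad \lambda_J=(1-\kappa)^{J-1}/\Lambda\quad(1\le J\le M).$$
Both $80m^3$ and $1600^q$ are at most $\varepsilon^{-1/8}$, and $1-\kappa\ge e^{-2\kappa}$. Consequently,

$$Q\ge nL/480,\qquad 2Q\le80m^3\,1600^q\le\Lambda,\qquad \lambda_M\ge2\tau.\tag{3.1}$$

Write $x=(y,t)\in R^{n-1}\times R$, and call the first $2m$ coordinates of $y$ $u_1,s_1,\dots,u_m,s_m$. After a translation, $x^0=(0,1/2)$. Define the closed convex set
$$D=\{y\mid s_i\ge u_i^2,\ i=1,\dots,m\}.$$
Put $r_j=40^{-j}/(2m)$. For a word $w\in\{\pm1\}^j$ with $0\le j\le q$, define
$$\mu(w)=\frac12\sum_{l=1}^jw_lr_{l-1},\qquad \xi_{i,w}(y)=\frac{u_i-\mu(w)}{r_j},\qquad a_{i,w}(y)=\frac{s_i-2\mu(w)u_i+\mu(w)^2}{r_j^2}.$$
The last two functions are affine, and $a_{i,w}\ge\xi_{i,w}^2$ on $D$.

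A *node* is a word $v$ of length $|v|<Q$. It splits uniquely as $v=w^1\cdots w^{i-1}w$, where the completed blocks $w^l$ have length $q$ and $|w|<q$. For $b=\pm1$, put
$$\xi_v=\xi_{i,w},\qquad a_v=a_{i,w}+\sum_{l<i}a_{l,w^l},\qquad h_{v,b}=2+8b\,\xi_v-a_v.$$
For a word $\pi=w^1\cdots w^m$ of length $Q$, let $y^\pi\in D$ have $u_i=\mu(w^i)$, $s_i=u_i^2$, and any remaining coordinate zero.

**Lemma 3.1**

- (i) *The functions $a_v$ and $h_{v,b}$ are $\Lambda/2$-Lipschitz, and $h_{v,b}\le18$ on $D$.*
- (ii) *Suppose that a node $v'$ begins with $vb$, that $y\in D$, and that $h_{v',b'}(y)\ge0$ for some $b'$. Then $b\,\xi_v(y)>1/4$, and hence $h_{v,-b}(y)<0$.*
- (iii) *If $\pi$ begins with $vb$, then $b\,\xi_v(y^\pi)>1/4$ and $a_v(y^\pi)\le1/2$.*

*Proof* (i) Since $|\mu(w)|\le1/2$, the Lipschitz constants are at most $2m/r_q^2+8/r_q\le40m^3\,1600^q$. Now use (3.1). On $D$ we have $h_{v,b}\le2+8|\xi_v|-\xi_v^2\le18$.

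(ii) The hypothesis gives $\xi_{v'}^2\le2+8|\xi_{v'}|$, so $|\xi_{v'}|\le9$. It also gives $\xi_{l,w^l}^2\le a_{l,w^l}\le18$ for each completed block of $v'$.

Let $v=w^1\cdots w^{i-1}w$, and let $w'$ be the $i$th block of $v'$, completed or not. Then $w'$ begins with $wb$, and in either case $|u_i-\mu(w')|\le9r_{|w'|}$. These intervals are nested as the word grows, because $r_j/2+9r_{j+1}\le9r_j$. Hence $|u_i-\mu(wb)|\le9r_{|w|+1}$, which gives $b\,\xi_v\ge1/2-9/40>1/4$.

(iii) At $y^\pi$ the completed blocks contribute zero, so $a_v=\xi_v^2$. Moreover, $|b\,\xi_v-1/2|\le\frac12\sum_{l\ge1}40^{-l}=1/78$. □

For every node $v$, choose $(b_v,J_v)\in\{\pm1\}\times\{1,\dots,M\}$ independently and uniformly. Starting from the empty word and appending $b_v$ to the current word $v$ produces a word $\pi$ of length $Q$. Its $Q$ proper prefixes are the *path nodes*. Define

$$\begin{aligned}
c_0(x)&=\max\{\kappa(\tau-t),\ \operatorname{dist}(y,D)-t\},\\
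c(x)&=\max\Big\{\|x-x^0\|-1,\ \tfrac12c_0(x),\ \tfrac12\max_v\big(\lambda_{J_v}h_{v,-b_v}(y)-t\big)\Big\},\\
P_v(x)&=\max\{0,\ 2a_v(y)-1,\ t/\tau-1,\ \operatorname{dist}(y,D)/\tau-1\},\\
f(x)&=\max_{v\text{ a path node}}2\varepsilon(Q-|v|)\big(1-e^{-QP_v(x)}\big).
\end{aligned}\tag{3.2}$$

Take $f_1=\dots=f_p=f$. The maximum in $c$ runs over all nodes, so finding the term of a deep node does not reveal whether that node is on the path. Put
$$V_v=\{x\mid P_v(x)\le1\}=\{x\mid a_v(y)\le1,\ t\le2\tau,\ \operatorname{dist}(y,D)\le2\tau\}.$$

**Lemma 3.2** *Problem (3.2) belongs to $\mathcal P_1$. For each path node $v$, all $\varepsilon$-weak Pareto solutions lie in $V_v$. Outside $V_v$, the function $f$ is unchanged if the terms of the nodes longer than $v$ are deleted.*

*Proof* The function $c$ is convex and, by Lemma 3.1(i), 1-Lipschitz. We have $c_0(x^0)\le-\kappa/4$ and $18/\Lambda-1/2\le-1/4$, so $c(x^0)\le-\sigma$. Each $P_v$ is convex, nonnegative and $2\Lambda^2$-Lipschitz. Hence $f$ is pseudoconvex, with Lipschitz constant at most $4\varepsilon Q^2\Lambda^2=(2Q/\Lambda)^2\le1$.

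Let $x^*=(y^\pi,\tau)$. Then $\|x^*-x^0\|^2\le2mr_0^2+1/4<1$ and $c_0(x^*)=0$. For a path node $v$, Lemma 3.1(iii) gives $h_{v,-b_v}(y^\pi)<0$. Any other node $v'$ begins with $v(-b_v)$ for some path node $v$, and $h_{v',b'}(y^\pi)\ge0$ would make (ii) contradict (iii). Thus $x^*$ is feasible, and $f(x^*)=0$ by (iii).

Outside $V_v$, the term of $v$ exceeds $2\varepsilon(Q-|v|-1/2)$, since $Qe^{-Q}<1/2$. This number is at least $\varepsilon$ and exceeds the terms of all longer nodes. Both remaining assertions follow. □

Define the *depth* $d_{v,b}(x)$ as the largest $J\in\{1,\dots,M\}$ such that

$$\lambda_Jh_{v,b}(y)-t\ge c_0(x),\tag{3.3}$$

and as $0$ if there is none. It does not depend on the random choices.

**Lemma 3.3**

- (i) *If $d_{v,-b_v}(x)<J_v$, deleting the term of $v$ leaves $c$ unchanged near $x$.*
- (ii) *If $d_{v,-b_v}(x)>J_v$, then $x$ is infeasible.*
- (iii) *If $x\in V_v$, then $d_{v,b}(x)=M$ for at least one sign $b$.*
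- (iv) *For each $x\in R^n$, at most one path node $v$ has $d_{v,-b_v}(x)\ge1$.*

*Proof* Let $\hat y$ be the projection of $y$ onto $D$. Inequality (3.3) implies $\operatorname{dist}(y,D)\le\lambda_Jh_{v,b}(y)$. By Lemma 3.1(i) and $\lambda_J\le1/\Lambda$, it therefore implies

$$0\le\tfrac12h_{v,b}(y)\le h_{v,b}(\hat y)\le18.\tag{3.4}$$

(i) The term of $v$ is strictly smaller than $c_0/2$ at $x$, and hence near $x$.

(ii) Write $h=h_{v,-b_v}(y)$. Since $h\ge0$, (3.3) holds for $J=J_v+1$. Thus $(1-\kappa)\lambda_{J_v}h\ge(1-\kappa)t+\kappa\tau$, and so $\lambda_{J_v}h>t$.

(iii) Choose $b$ with $b\,\xi_v(y)\ge0$. Then $h_{v,b}(y)\ge1$, while $c_0(x)+t\le2\tau\le\lambda_M$.

(iv) By (3.4), each such node has $h_{v,-b_v}(\hat y)\ge0$. Every path node longer than $v$ begins with $vb_v$, so Lemma 3.1(ii) excludes two such nodes. □

We can now prove the main result.

**Theorem 3.2** *Under Assumption 2.2, every method valid on $\mathcal P_1$ satisfies (1.1) on some problem of $\mathcal P_1$.*

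*Proof* Run the method on the random problem (3.2), and let $A$ be the event of success. Charge a trial point $x$ to the path node $v$ if $d_{v,-b_v}(x)\ge1$. Let $W_v$ be the number of infeasible points charged to $v$, plus $1/M$ times the number of all points charged to $v$. Put $W_v=0$ off the path. By Lemma 3.3(iv),

$$K+N/M\ge\sum_vW_v.\tag{3.5}$$

Fix a node $v$. Condition on the information $\mathcal F_v$ consisting of the seed and all pairs except $(b_v,J_v)$. This determines whether $v$ is a path node. Suppose that it is.

Form a reference problem by deleting the term of $v$ from $c$ and the terms of nodes longer than $v$ from $f$. It belongs to $\mathcal P_1$ and is determined by $\mathcal F_v$. The *reference run* is the run on this problem, truncated just after its first trial point in $V_v$, if there is one. By Lemmas 3.2 and 3.3(i), the actual run has the same trial points up to and including the first one that lies in $V_v$ or has $d_{v,-b_v}\ge J_v$.

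Let $d$ be the largest value of $d_{v,+1}$ or $d_{v,-1}$ on the reference run, attained with the sign $b$. We claim that

$$\mathbb P(A\mid\mathcal F_v)\le d/M.\tag{3.6}$$

If the reference run enters $V_v$, then $d=M$ by Lemma 3.3(iii). If it does not, Lemma 3.2 shows that a successful run must depart from it, which requires $J_v\le d$. This proves (3.6).

Let $0<d_1<\dots<d_k=d$ be the successive record values of $d_{v,b}$ on the reference run, with $k=0$ if $d=0$. Suppose that $b_v=-b$ and $J_v\le d$. The actual run then reaches the first reference point of depth at least $J_v$. There are two cases.

- If $J_v=d_i$, the first $i$ record points are charged to $v$, so $W_v\ge i/M$.
- If $J_v$ is not a record value, that point has depth greater than $J_v$. It is charged to $v$ and is infeasible by Lemma 3.3(ii), so $W_v\ge1$.

Each pair $(b_v,J_v)$ has probability $1/(2M)$. Using $d\le M$, the inequality $\theta^2\ge\theta-1/4$, and (3.6), we obtain
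$$\mathbb E(W_v\mid\mathcal F_v)\ge\frac1{2M}\Big(\sum_{i=1}^k\frac iM+d-k\Big)\ge\frac{d^2}{4M^2}\ge\frac14\Big(\mathbb P(A\mid\mathcal F_v)-\frac14\Big).$$

Exactly one node of each length is on the path. Integrating over the event that $v$ is a path node and summing over $|v|=l$ gives
$$\mathbb E\sum_{|v|=l}W_v\ge\tfrac14\big(\mathbb P(A)-\tfrac14\big)\ge\tfrac1{16}.$$
Sum over $l$ and use (3.5) and (3.1). At least one of the finitely many problems (3.2) then satisfies

$$\mathbb EK+\mathbb EN/M\ge Q/16\ge nL/7680,\tag{3.7}$$

where the expectations are now over the seed alone. Since $1/M\le64\sigma/L$, this implies (1.1). □

If the constraint is only pseudoconvex, as in [11], no finite budget of feasible evaluations can replace the infeasible ones.

**Theorem 3.3** *Let Assumption 2.2 hold. If a method is valid on $\mathcal P_2$ and $\sup_{\mathcal P_2}\mathbb EN<\infty$, then $\mathbb EK\ge nL/8000$ on some problem of $\mathcal P_2$.*

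*Proof* Let $\kappa\in(0,1/2]$ now be arbitrary, and define $M$ and $\lambda_J$ from it as before. In $c_0$, replace $\kappa(\tau-t)$ by
$$\chi(t)=\min\{\kappa(\tau-t),\ 1/4-t\}.$$
All Clarke subgradients of $\chi$ lie in $[-1,-\kappa]$, so $x\mapsto\chi(t)$ is pseudoconvex. Also $c(x^0)\le-1/8$. The problems and their reference problems therefore belong to $\mathcal P_2$ for every $\kappa$.

The other assertions of Lemmas 3.2 and 3.3 keep their proofs, except that Lemma 3.3(ii) needs one more observation. If (3.3) holds, then $\lambda_Jh_{v,b}(y)\le36/\Lambda<1/4$ by (3.4). Hence (3.3) still implies $\lambda_Jh_{v,b}(y)-t\ge\kappa(\tau-t)$, which is what that proof uses.

Thus (3.7) holds with $M$ arbitrarily large. Choose $M$ so that $\sup\mathbb EN/M\le nL/7680-nL/8000$. □

### 3.3 The lower bound for convex objectives

The objective in (3.2) is not convex. For convex objectives we show that a method without infeasible evaluations can explore only a few directions near the boundary at a time. We then hide the objective in the other directions, using a chain of affine functions of the kind introduced in [9].

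Let Assumption 2.2 hold, and fix a deterministic method with $K=0$ on all of $\mathcal P_0$. Apart from $L$ and $m$, the notation of Section 3.2 is no longer in force. Write $x=(z,s,t)\in R^{n-2}\times R\times R$, take $x^0=(0,1/2,1/2)$ and $\kappa=2\sigma$, and set
$$c(x)=\max\{-\kappa t,\ \operatorname{sd}(z,s),\ \|x-x^0\|-1\}.$$
Here $\operatorname{sd}$ is the signed distance to the convex set $\{s\ge\|z\|^2\}$, negative in its interior. The function $c$ is convex and 1-Lipschitz, and $c(x^0)=-\sigma$. The next two lemmas concern a run with this constraint and any convex 1-Lipschitz objectives.

**Lemma 3.4** *For each trial point $x^{j+1}$ there is $\bar x=(\bar z,\bar s,\bar t)\in\operatorname{conv}\{x^0,\dots,x^j\}$ with $\|x^{j+1}-\bar x\|\le\kappa\bar t$. In particular, $t^{j+1}\ge(1-\kappa)\bar t>0$.*

*Proof* Suppose that $x^{j+1}$ lies outside the convex hull of the balls $B(x^i,-c(x^i))$, $i\le j$. Strict separation gives an affine function $\ell$ with unit gradient such that $\ell(x^{j+1})>0$ and $\ell(x^i)<c(x^i)$ for $i\le j$. Replacing $c$ by $\max\{c,\ell\}$ gives a problem in $\mathcal P_0$ with the same earlier answers, on which $x^{j+1}$ is infeasible. This is a contradiction. Since $-c(x^i)\le\kappa t^i$, the first assertion follows. Positivity follows by induction. □

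For a center $z'$ with $\|z'\|\le1/2$ and a radius $r\in(0,1]$, define the affine maps

$$\zeta(x)=\frac{z-z'}r,\qquad a(x)=\frac{s-2\langle z',z\rangle+\|z'\|^2}{r^2}.\tag{3.8}$$

On $C$ we have $a\ge\|\zeta\|^2$. We call $\{x\mid\|\zeta(x)\|<1\}$ the *zone* of $(z',r)$, and write $\|e\|_\Sigma=(e^T\Sigma e)^{1/2}$.

**Lemma 3.5** *Let $\Lambda\ge3/r^2$, and let $\nu_j$ count the points among $x^0,\dots,x^j$ in the zone. There are matrices $\mathrm{Id}=\Sigma_0\preceq\Sigma_1\preceq\cdots$, with $\Sigma_j$ determined by $x^0,\dots,x^j$, such that $\det\Sigma_j\le e^{12\sigma\nu_j}$ and*

$$|\langle e,\zeta(x^i)\rangle|\le a(x^i)+\Lambda t^i\|e\|_{\Sigma_j}\qquad(i\le j,\ \|e\|=1).\tag{3.9}$$

*Proof* A feasible point outside the zone satisfies $\|\zeta\|\le\|\zeta\|^2\le a$ and needs no update. Together with $\Lambda t^0\ge1$, this also settles $j=0$.

Let $x=x^{j+1}$ lie in the zone, and put $\omega=(1+\kappa)/(1-\kappa)\le e^{6\sigma}$. For a unit vector $e$, the function $\langle e,\zeta\rangle-a$ is affine and $\Lambda$-Lipschitz. Averaging (3.9) and using Lemma 3.4 gives
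$$\langle e,\zeta(x)\rangle-a(x)\le\Lambda\bar t\,\|e\|_{\Sigma_j}+\Lambda\kappa\bar t\le\omega\Lambda t\,\|e\|_{\Sigma_j}.$$
Comparison of support functions yields $\zeta(x)=a(x)u+\Lambda t\,w$, with $\|u\|\le1$ and $\gamma:=w^T\Sigma_j^{-1}w\le\omega^2$.

If $\gamma\le1$, put $\Sigma_{j+1}=\Sigma_j$. Otherwise put $\Sigma_{j+1}=\Sigma_j+(1-1/\gamma)ww^T$. In the latter case $w^T\Sigma_{j+1}^{-1}w=1$, and the determinant is multiplied by $\gamma\le e^{12\sigma}$. In both cases (3.9) extends to $x$ by the Cauchy–Schwarz inequality. □

**Theorem 3.4** *Under Assumption 2.2, every deterministic method that is valid on $\mathcal P_0$ and has $K=0$ throughout $\mathcal P_0$ needs*
$$N\ge\frac{nL^2}{50000\,\sigma\ln n}$$
*on some problem of $\mathcal P_0$.*

*Proof* Set
$$\rho=\frac1{200m^2},\quad R=\varepsilon^{-1/4},\quad Q=\Big\lfloor\frac L{60\ln n}\Big\rfloor,\quad T=\Big\lfloor\frac{mL}{24\sigma}\Big\rfloor,\quad\Lambda=\rho^{-2Q},\quad\alpha_l=\frac{\rho^{4l}}{5m\Lambda R^2}.$$
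Since $\rho\ge n^{-5}$, we have $\rho\alpha_{Q-1}\ge\rho^{6Q}R^{-2}\ge\varepsilon$. Also $QT/2\ge nL^2/(46080\,\sigma\ln n)$. We construct $f_1=\dots=f_p=f$ so that none of the first $\lfloor QT/2\rfloor$ trial points is an $\varepsilon$-weak Pareto solution. We interrupt the method after that many points if it has not stopped.

*The construction.* It proceeds in stages $l=0,1,\dots$ with $l<Q$. Stage $l$ has a center $z_l$, with $z_0=0$, and the radius $r_l=\rho^l$. Let $\zeta_l,a_l$ be given by (3.8), and put $G_l=a_l+\Lambda R^2t$. Let $\Sigma$ be the current matrix of Lemma 3.5 for this zone, computed from all trial points so far.

The stage ends once its zone contains $T$ trial points, or when the run ends. Throughout the stage, therefore, $\det\Sigma\le R^{2m}$, and at most $m-1$ eigenvalues of $\Sigma$ exceed $R^2$. Since $n-2\ge2m-1$, there is always a unit vector $e$ with $\|e\|_\Sigma\le R$ that is orthogonal to any $m-1$ given vectors.

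The stage creates orthonormal vectors $e_1,\dots,e_m$, each satisfying $\|e_i\|_\Sigma\le R$ at its creation. With $e_i$ it creates the affine function
$$\phi_{l,i}=\alpha_l\big(\rho+\langle e_i,\zeta_l\rangle+2(m+1-i)G_l\big),$$
whose Lipschitz constant is at most $5m\Lambda R^2\alpha_l\le1$. The vector $e_1$ is created at the start of the stage. Suppose that a trial point $x$ arrives while $e_i$ is the latest vector. We update $\Sigma$, and create $e_{i+1}$ if

$$\langle e_i,\zeta_l(x)\rangle<-G_l(x).\tag{3.10}$$

We then answer according to the maximum of all functions created so far. Any remaining vectors are created at the end of the stage.

By (3.9), event (3.10) forces $\|e_i\|_\Sigma>R^2$. Thus $e_i^T\Sigma e_i$ has grown by a factor greater than $R^2$ since $e_i$ was created. Because $\Sigma$ is nondecreasing, its determinant has grown by at least the same factor. Hence (3.10) occurs at most $m-1$ times in a stage, and $m$ vectors suffice.

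At the end of the stage, consider the two centers
$$z_l-\theta\rho r_l(e_1+\dots+e_m),\qquad\theta\in\{4,8\}.$$
Their zones of radius $r_{l+1}$ are disjoint and lie in the current zone. Choose as $z_{l+1}$ one whose zone contains at most $T/2$ trial points. Filling a zone thus takes at least $T/2$ new points, so $Q$ stages suffice. Moreover, $\|z_{l+1}-z_l\|\le r_l/25$, so all centers have norm at most $1/2$.

*Consistency of the answers.* Let $x$ be answered in stage $l$, and let $e_i$ be the latest vector at the time of the answer. Either (3.10) failed, or $e_i$ was just created and (3.9) applies to it. In both cases $\langle e_i,\zeta_l(x)\rangle\ge-G_l(x)$, and therefore

$$\phi_{l,i}(x)\ge\alpha_l(\rho+G_l(x))>\varepsilon.\tag{3.11}$$

A later vector $e_{i'}$ of the same stage satisfies $\langle e_{i'},\zeta_l(x)\rangle\le a_l(x)+\Lambda Rt<G_l(x)$, by (3.9) and $t>0$. Hence $\phi_{l,i'}(x)<\phi_{l,i}(x)$.

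For later stages, put $U_l=3m\alpha_l(1+G_l)$. On $C$, every function of stage $l$ is at most $U_l$, because $\|\zeta_l\|\le(1+a_l)/2$. The identity $r_l^2a_l=s-\|z\|^2+\|z-z_l\|^2$ gives $1+G_{l+1}\le3\rho^{-2}(1+G_l)$ on $C$. Consequently,
$$U_{l+1}\le9m\rho^2\alpha_l(1+G_l)<\alpha_l(\rho+G_l)\le U_l\quad\text{on }C.$$
By (3.11), every function created after the answer at $x$ is strictly below $\phi_{l,i}$ at $x$.

By induction on the trial points, all answers given so far are those of the current problem in $\mathcal P_0$. This justifies applying Lemmas 3.4 and 3.5 to the next point. It also shows that the final maximum $f$ produces the same run.

*A better feasible point.* Let $z^*$ be the center chosen at the end of the last stage, and put $x^*=(z^*,\|z^*\|^2,0)$. This point is feasible, since $\|x^*-x^0\|^2=1/2+\|z^*\|^4<1$. For each stage $l$ we have $\|z^*-z_{l+1}\|\le\rho r_l$. Hence
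$$\langle e_i,\zeta_l(x^*)\rangle\le-3\rho,\qquad G_l(x^*)=\|\zeta_l(x^*)\|^2\le81m\rho^2.$$
It follows that $\phi_{l,i}(x^*)\le\alpha_l(-2\rho+162m^2\rho^2)<0$. Thus $f(x^*)<0$, whereas $f>\varepsilon$ at every trial point considered, by (3.11). □

## 4 Comparison of the bounds

Let $N^*(k)$ be the infimum of $\sup_{\mathcal P_1}\mathbb EN$ over all methods that are valid on $\mathcal P_1$ and have $\mathbb EK\le k$ on every problem of $\mathcal P_1$.

**Corollary 4.1** *Let Assumption 2.2 hold and let $\varepsilon\le\sigma$. With absolute constants,*
$$N^*(k)=\begin{cases}\Theta(nL^2/\sigma),&0\le k\le nL/16000,\\ \Theta(nL),&k\ge7nL.\end{cases}$$

*Proof* We have $\ln(1/\delta)\le2L+\ln4$ and $I\le7nL$, so Theorem 3.1 gives both upper bounds. If $k\le nL/16000$, then (1.1) gives $\mathbb EN\ge2^{-20}nL^2/\sigma$. For any $k$, the inequalities $K\le N$ and $64\sigma/L\le1$ turn (1.1) into $\mathbb EN\ge nL/16000$. □

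Table 1 collects the results under the hypotheses of Corollary 4.1.

**Table 1** Worst-case expected number of evaluations

| Objectives | Constraint | Methods | Infeasible evaluations allowed | Total evaluations |
|---|---|---|---|---|
| pseudoconvex | convex or pseudoconvex | randomized | $7nL$ or more | $\Theta(nL)$ |
| pseudoconvex | convex | randomized | $nL/16000$ or fewer | $\Theta(nL^2/\sigma)$ |
| pseudoconvex | pseudoconvex | randomized | $nL/16000$ or fewer | no finite bound |
| convex | convex | deterministic | none | $\Omega(nL^2/(\sigma\ln n))$ and $O(nL^2/\sigma)$ |

These bounds limit every modification of the methods in [8, 11] that accesses the functions through a local oracle, whatever its rules for the proximal, convexification and penalty parameters. Suppose that such a modification is valid on $\mathcal P_2$ with a uniform bound on its evaluations. Then Theorem 3.3 forces $\Omega(nL)$ infeasible trial points on some problem, even from a strictly feasible start. Under the descent test of [11], every infeasible candidate in such a run is a null step.

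The combination of a pseudoconvex objective with a convex constraint occurs in Example 1 of [11]. On that class, infeasible trial points can be avoided, but the worst-case cost rises by a factor of order $L/\sigma$.

## 5 Conclusion

For $n\ge3$, $\sigma\le1/16$ and $\varepsilon\le\min\{\sigma,n^{-60}\}$, we have determined the order of the number of infeasible trial points needed for normalized pseudoconvex problems. With a convex constraint, an allowance below $nL/16000$ is no better in order than no allowance, while $7nL$ gives the unrestricted complexity. With a pseudoconvex constraint, order $nL$ infeasible points are necessary for any uniform bound. The hard problems have identical objectives, so the results hold for every $p$, including $p=1$.

For fully convex problems our lower bound covers only deterministic methods without infeasible evaluations, and it leaves a gap of $\ln n$. The lower bounds do not cover $n\le2$ or moderate accuracy.
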